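\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\man}{\mathcal{M}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of the convergence rate of\\ the $G$-invariant graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a $d$-dimensional data manifold is preserved by a compact unitary group~$G$, a graph Laplacian can be built from the entire orbits of the samples. Rosen, Hoyos, Cheng, Kileel and Shkolnisky showed that this operator approximates the Laplace--Beltrami operator with the sampling error of a manifold of dimension $d-\dim G$. We give a short, self-contained proof of their theorem. Earlier proofs expand three second moments, in coordinates adapted to the action or on the quotient manifold. We replace that computation by one application of the triangle inequality, which bounds the weight that a single orbit can contribute. The argument gives explicit tail bounds for every sample size, and it also covers actions that are not free.
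\end{abstract}

\section{Introduction}\label{secIntro}
Many methods for analyzing high-dimensional data assume that the samples lie on a manifold~$\man$ of small dimension~$d$, and access its geometry through a weighted graph~\cite{BN,CL}. Given samples $x_1,\ldots,x_N$ and a bandwidth $\epsilon>0$, the normalized graph Laplacian is $I-D^{-1}W$, where $W_{ij}=e^{-\norm{x_i-x_j}^2/\epsilon}$ and $D$ is the diagonal matrix of the row sums of~$W$. For independent uniform samples, $4/\epsilon$ times this matrix approximates the Laplace--Beltrami operator~$\Delta_\man$. With high probability, the error for a given smooth function at a given sample is~\cite{Singer}
\begin{equation}\label{eq:classical}
O\left(\frac{1}{N^{1/2}\epsilon^{1/2+d/4}}\right)+O(\epsilon).
\end{equation}

Suppose now that a compact group $G$ of unitary matrices, of dimension~$d_G$, maps~$\man$ to itself. Each sample then reveals a whole orbit in~$\man$. The graph Laplacian on the union of these orbits is called the $G$-invariant graph Laplacian ($G$-GL). The main theorem of Rosen, Hoyos, Cheng, Kileel and Shkolnisky~\cite[Theorem~11]{GGL} states that for the $G$-GL, the error~\eqref{eq:classical} drops to
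\begin{equation}\label{eq:improved}
O\left(\frac{1}{N^{1/2}\epsilon^{1/2+(d-d_G)/4}}\right)+O(\epsilon).
\end{equation}

This paper makes two contributions. First, we give a much simpler proof of~\eqref{eq:improved}. We observe that no orbit contributes more than $O(\epsilon^{d_G/2})$ to the degree of a vertex. The variance then follows from a first moment, by $\E Y^2\le\sup|Y|\cdot\E|Y|$, and first moments are not affected by the group. Apart from textbook facts on manifolds and Haar measure, the only result that we quote is Bernstein's inequality. Second, the same proof yields a somewhat stronger statement. It requires no relation between $N$ and~$\epsilon$, and it applies to every action, with $d_G$ replaced by the dimension of the orbit at which the operator is evaluated.

Section~\ref{secRelated} compares our argument with earlier ones, and Section~\ref{secPrelim} fixes the setting. Section~\ref{secGGL} recalls the $G$-GL and states the results, and Section~\ref{secSummary} concludes. The complete proof of the theorem is in Appendices~\ref{appLemma} and~\ref{appTheorem}. Appendices~\ref{appCor} and~\ref{appDensity} contain two supplements.

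\section{Related work}\label{secRelated}
The rate~\eqref{eq:improved} was discovered for $G=SO(2)$ by Landa and Shkolnisky~\cite{LS}. We know of two proofs for general~$G$. Both follow Singer~\cite{Singer}: they write the operator as a ratio of two sums, find the asymptotics of the three second moments of the summands, and check that the leading terms cancel. To obtain these asymptotics, the first proof~\cite[Appendix~D]{GGL} constructs a submanifold transverse to the orbits, using tubular neighborhoods and the implicit function theorem, and decomposes the volume form accordingly. The second proof, by Hoyos and Kileel~\cite{HK}, passes to the quotient manifold instead. The recent work~\cite{Vigder} derives the same rate for three invariant kernels under a free action, and for the Haar-averaged kernel it invokes the theorem of~\cite{GGL}. Our proof needs neither a transverse submanifold nor a quotient, and expands no second moment. Consequently, it does not give the leading constants of those moments, which do not appear in the theorem.

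Several of our ingredients are standard for graphs without symmetry. Applying Bernstein's inequality to bounded summands, with the Lipschitz continuity of the test function supplying a factor $\sqrt\epsilon$, is the method of Hein, Audibert and von Luxburg~\cite{HAL}; see also~\cite{Calder}. The expansion that controls the bias is classical~\cite{CL,Singer}. It is quoted in both~\cite{GGL} and~\cite{HK}, and we prove it for completeness. Corollary~\ref{cor} uses a Taylor expansion device from Calder~\cite[Theorem~5]{Calder}.

Variance reduction by orbit averaging is also well known in statistics~\cite{CDL}. A gain in dimension was proved for kernel ridge regression by Tahmasebi and Jegelka~\cite{TJ}, and for local regression estimators by Christie and Aston~\cite{CA}. The latter work, which packs disjoint balls along an orbit, is the closest in spirit to ours. Our Lemma~\ref{lemOrbit} is a Gaussian form of a familiar covering argument: a ball that meets a set lies in a ball of twice the radius centered in that set. Its proof selects a nearest point of an orbit, as does~\cite{GGL}. There, such points must be unique and form a smooth manifold, whereas here they only need to exist.

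\section{Preliminaries}\label{secPrelim}

\subsection{Invariant manifolds and their orbits}
We identify $\mathbb{C}^n$ with $\R^{2n}$. Throughout, $G$ is a compact Lie group of unitary $n\times n$ matrices, of dimension~$d_G$, and $\man\subset\mathbb{C}^n$ is a smooth compact $d$-dimensional embedded submanifold without boundary. We assume that $\man$ is $G$-invariant, that is, $A\man=\man$ for all $A\in G$. Each orbit $Gx=\{Ax:A\in G\}$ is itself a smooth compact embedded submanifold without boundary, and it has dimension~$d_G$ if $I$ is the only element of $G$ that fixes~$x$ (see~\cite[Chapter~21]{Lee}).

All functions are real valued. We regard a smooth function $f$ on $\man$ as the restriction of a smooth function on~$\R^{2n}$, and take $\norm{f}_{C^4}$ over a fixed ball about the origin that contains~$\man$. Since graph Laplacians have non-negative spectrum, we use the sign convention $\Delta=-\operatorname{div}\nabla$.

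\subsection{Haar averages}
Let $\eta$ be the Haar probability measure on~$G$. It is invariant under left and right translations and under inversion. The average of a continuous function $u$ is
\[
\overline{u}(x)=\int_G u(Bx)\,d\eta(B),
\]
which is constant on each orbit. For a compact submanifold~$S$, let $\mu_S$ be its volume measure normalized to have mass one, and put $\mu=\mu_\man$. If $S$ is $G$-invariant, then $G$ acts on it by isometries, so Fubini's theorem gives $\int\overline u\,d\mu_S=\int u\,d\mu_S$. For $S=\man$ and for $S=Gy$, this reads
\begin{equation}\label{eq:avg}
\int\overline u\,d\mu=\int u\,d\mu,\qquad \overline u(y)=\int u\,d\mu_{Gy}.
\end{equation}

\subsection{Bernstein's inequality}
Let $Z_j$ be finitely many independent random variables with $\E Z_j=0$, $|Z_j|\le b$ and $\sum_j\E Z_j^2\le\sigma^2$. Then, for every $t>0$ (see~\cite[Section~2.8]{BLM}),
\begin{equation}\label{eq:bernstein}
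\Pr\Big\{\Big|\sum_j Z_j\Big|>\sigma\sqrt{2t}+bt\Big\}\le 2e^{-t}.
\end{equation}

\section{The $G$-invariant graph Laplacian}\label{secGGL}
Let $x_1,\ldots,x_N\in\man$. The vertex set of the graph is $\Gamma=\{1,\ldots,N\}\times G$, where the vertex $(i,A)$ represents the point~$Ax_i$.

\begin{definition}[\cite{GGL}]
Put $W_{ij}(A,B)=e^{-\norm{Ax_i-Bx_j}^2/\epsilon}$ and $D_{ii}=\sum_{j=1}^N\int_G W_{ij}(I,B)\,d\eta(B)$. The normalized $G$-GL acts on $g\in L^2(\Gamma)$ by
\begin{equation}\label{eq:def}
\{\tilde Lg\}(i,A)=g(i,A)-\frac{1}{D_{ii}}\sum_{j=1}^N\int_G W_{ij}(A,B)\,g(j,B)\,d\eta(B).
\end{equation}
\end{definition}

\subsection{The weight of a single orbit}
Given a center $y$, we write
\[
K_\epsilon(z)=e^{-\norm{z-y}^2/\epsilon}.
\]
Take $y=Ax_i$. Since $A$ is unitary and $\eta$ is left invariant, $D_{ii}=\sum_j\overline{K_\epsilon}(x_j)$. Hence, if $g(j,B)=f(Bx_j)$ for a function $f$ on~$\man$, then
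\begin{equation}\label{eq:ratio}
\{\tilde Lg\}(i,A)=\frac{\sum_{j=1}^N\overline{K_\epsilon\cdot(f(y)-f)}\,(x_j)}{\sum_{j=1}^N\overline{K_\epsilon}(x_j)}.
\end{equation}
Thus, $\overline{K_\epsilon}(x)$ is the weight that the orbit of $x$ contributes at~$y$. The key observation is that, up to a change of bandwidth, no orbit contributes more than the orbit of $y$ itself.

\begin{lemma}\label{lemOrbit}
For all $x,y\in\mathbb{C}^n$ and $\epsilon>0$, we have $\overline{K_\epsilon}(x)\le\overline{K_{4\epsilon}}(y)$.
\end{lemma}

\noindent We prove Lemma~\ref{lemOrbit} in Appendix~\ref{appLemma}.

\subsection{Convergence of the $G$-GL}
Part~1 of the next theorem is~\cite[Theorem~11]{GGL}, with the words ``with high probability'' made explicit. Part~2 specifies the tail of the error and drops the assumption on the action.

\begin{theorem}\label{thm}
Let $x_1,\ldots,x_N$ be independent and uniformly distributed on~$\man$, let $f:\man\to\R$ be smooth, and set $g(j,B)=f(Bx_j)$. Fix $0<\epsilon\le1$ and $(i,A)\in\Gamma$, and denote
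\[
\err=\frac{4}{\epsilon}\{\tilde Lg\}(i,A)-\Delta_\man f(Ax_i).
\]
\begin{enumerate}
\item Assume that, almost surely, $Bx_i\ne x_i$ for all $B\in G\setminus\{I\}$. For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\man$, $G$, $f$ and~$\delta$, such that with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|\err|\le C_\delta\left(\frac{1}{N^{1/2}\epsilon^{1/2+(d-d_G)/4}}+\epsilon\right).
\end{equation}
\item For an arbitrary action, condition on any value of~$x_i$, and put $k=\dim Gx_i$ and $m=N\epsilon^{(d-k)/2}$. There are constants $C_0,C_1$, depending only on $\man$, $f$ and the orbit~$Gx_i$, such that for each $t\ge1$, with probability at least $1-4e^{-t}$,
\begin{equation}\label{eq:tail}
|\err|\le C_1\left(\frac{\tau}{N^{1/2}\epsilon^{1/2+(d-k)/4}}+\epsilon\right),\qquad
\tau=\begin{cases}t^{1/2}&\text{if } m\ge C_0t,\\ t^{3/2}&\text{otherwise.}\end{cases}
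\end{equation}
\end{enumerate}
\end{theorem}

\noindent We prove Theorem~\ref{thm} in Appendix~\ref{appTheorem}. The exponent can be read off from Lemma~\ref{lemOrbit}. The other samples contribute about $N\epsilon^{d/2}$ in total to the degree~$D_{ii}$, just as they do without a group, but each of them contributes only $O(\epsilon^{k/2})$. The effective number of samples is therefore~$m$. The quantities being averaged, $\frac4\epsilon(f(y)-f(z))$ with $\norm{z-y}$ of order $\sqrt\epsilon$, have size $O(\epsilon^{-1/2})$. This gives the sampling error $(m\epsilon)^{-1/2}$ in~\eqref{eq:tail}.

The estimate holds along the whole orbit at once, with no logarithmic loss.

\begin{corollary}\label{cor}
Part~1 of Theorem~\ref{thm} remains true with $|\err|$ replaced by its supremum over $A\in G$.
\end{corollary}

\noindent We deduce Corollary~\ref{cor} in Appendix~\ref{appCor}.

\begin{remark}\label{rem}
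If the samples have a smooth positive density~$p$, then Theorem~\ref{thm} holds with $\Delta_\man f$ replaced by $\Delta_\man f-2\langle\nabla_\man f,\nabla_\man\overline p\rangle/\overline p$. This limit was identified in~\cite{GGL}. Appendix~\ref{appDensity} shows that our proof gives it with the same rate.
\end{remark}

\section{Summary and future work}\label{secSummary}
We have derived the convergence rate of the $G$-GL from the usual argument for graph Laplacians and a single additional inequality, Lemma~\ref{lemOrbit}. The geometry of the action enters only through the orbit at which the operator is evaluated. Because the lemma also holds on and near singular orbits, it may be useful for the question of spectral convergence raised in~\cite{GGL}, which we have not addressed.

\appendix

\section{Proof of Lemma~\ref{lemOrbit}}\label{appLemma}
Since $\overline{K_\epsilon}$ is constant on the compact set~$Gx$, we may assume that $x$ is a point of this orbit nearest to~$y$. Then, for every $B\in G$,
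\[
\norm{By-y}\le\norm{By-Bx}+\norm{Bx-y}=\norm{x-y}+\norm{Bx-y}\le2\norm{Bx-y}.
\]
Thus $K_\epsilon(Bx)\le K_{4\epsilon}(By)$, and we integrate over~$B$. \qed

\section{Proof of Theorem~\ref{thm}}\label{appTheorem}
We first treat the bias, which does not involve the group, and then the sampling error.

\subsection{The bias error}\label{appBias}
The following classical expansion~\cite{CL,Singer} will be applied both to $\man$ and to an orbit.

\begin{lemma}\label{lemGauss}
Let $S\subseteq\man$ be a smooth compact $k$-dimensional embedded submanifold without boundary, let $F$ be smooth, and put $c_S=\pi^{k/2}/\Vol(S)$. Uniformly in $y\in S$ and $0<\epsilon\le8$,
\begin{equation}\label{eq:gauss}
\frac{1}{c_S\,\epsilon^{k/2}}\int K_\epsilon F\,d\mu_S=
\begin{cases}
F(y)+O(\epsilon)&\text{in general},\\
-\frac{\epsilon}{4}\Delta_SF(y)+O(\epsilon^2)&\text{if }F(y)=0,
\end{cases}
\end{equation}
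with constants depending only on $S$ and on a bound for $\norm{F}_{C^4}$. In the same range, $\epsilon^{-k/2}\int K_\epsilon\,d\mu_S$ lies between two positive constants depending only on~$S$.
\end{lemma}

\begin{proof}
If $k=0$, then $S$ is finite and the claims are immediate. Otherwise, $S$ is near $y$ a graph $z(v)=y+v+h(v)$ over $T_yS\cong\R^k$. Here $h$ is normal to $T_yS$, satisfies $h(v)=O(\norm v^2)$, and can be taken smooth and compactly supported on~$\R^k$. By compactness, the size of this chart and the bounds on the derivatives of $h$ can be chosen independently of~$y$. The metric in the chart is $I+Dh^TDh=I+O(\norm v^2)$. Hence the volume density is $J(v)=1+O(\norm v^2)$, and $\Delta_SF(y)=-\operatorname{trace}H$, where $H$ is the Hessian of $F\circ z$ at~$0$.

Insert into the integral a smooth cutoff $\chi(v)$, supported in the chart and equal to one near~$0$. This changes it by $O(e^{-c/\epsilon})$ for some $c>0$. We have $\norm{z(v)-y}^2=\norm v^2+\norm{h(v)}^2$, so rescaling $v$ turns the left side of~\eqref{eq:gauss} into $Q(\sqrt\epsilon)$, where
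\[
Q(s)=\pi^{-k/2}\int_{\R^k}e^{-\norm v^2}\Big[e^{-\norm{h(sv)/s}^2}\chi(sv)J(sv)\Big]F(z(sv))\,dv .
\]
Since $h(sv)/s=\int_0^1Dh(\theta sv)v\,d\theta$, the integrand is smooth in $s\in\R$. Its $s$-derivatives up to order four are bounded, uniformly in~$s$, by $e^{-\norm v^2}$ times a polynomial in~$\norm v$. The substitution $v\mapsto-v$ shows that $Q$ is even. Therefore
\[
Q(s)=F(y)+\tfrac12Q''(0)s^2+O(s^4).
\]
For fixed~$v$, the bracket is $1+O(s^2)$, so it does not affect $Q''(0)$ when $F(y)=0$. In that case,
\[
Q''(0)=\pi^{-k/2}\int_{\R^k}e^{-\norm v^2}v^THv\,dv=\tfrac12\operatorname{trace}H=-\tfrac12\Delta_SF(y).
\]
This proves~\eqref{eq:gauss}. The last claim follows by taking $F=1$ when $\epsilon$ is small, and from $e^{-\operatorname{diam}(S)^2/\epsilon}\le K_\epsilon\le1$ otherwise.
\end{proof}

From now on, we condition on $x_i$ and put $y=Ax_i$. Lemma~\ref{lemGauss} on~$\man$, with $F=f(y)-f$ and with $F=1$, gives
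\begin{equation}\label{eq:bias}
\lambda:=\frac4\epsilon\cdot\frac{\int K_\epsilon\cdot(f(y)-f)\,d\mu}{\int K_\epsilon\,d\mu}=\Delta_\man f(y)+O(\epsilon).
\end{equation}

\subsection{The convergence rate}\label{appRate}
Recall that $k=\dim Gx_i$ and $m=N\epsilon^{(d-k)/2}$. By~\eqref{eq:avg} and Lemma~\ref{lemGauss} on the orbit~$Gx_i$, there is a least finite number $\kappa=\kappa(x_i)$ such that, for every center $y\in Gx_i$,
\begin{equation}\label{eq:kappa}
\kappa^{-1}\epsilon^{k/2}\le\overline{K_\epsilon}(y)\le\kappa\,\epsilon^{k/2}\qquad\text{for all }0<\epsilon\le8.
\end{equation}
Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\man$ and on upper bounds for $\norm f_{C^4}$ and~$\kappa$.

\medskip\noindent\emph{Centering.} Put $T(u)=\epsilon^{-k/2}\sum_{j=1}^N\overline u(x_j)$. By~\eqref{eq:ratio},
\begin{equation}\label{eq:centered}
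\frac4\epsilon\{\tilde Lg\}(i,A)-\lambda=\frac{1}{\sqrt\epsilon}\cdot\frac{T(\psi)}{T(K_\epsilon)},\qquad
\psi=\sqrt\epsilon\,K_\epsilon\cdot\Big(\frac4\epsilon(f(y)-f)-\lambda\Big).
\end{equation}
The definition of $\lambda$ says that $\int\psi\,d\mu=0$. Since $f$ is Lipschitz and $\lambda$ is bounded, for $z\in\man$ and $r=\norm{z-y}/\sqrt\epsilon$ we have
\[
|\psi(z)|\le C(r+1)e^{-r^2}\le Ce^{-r^2/2}=CK_{2\epsilon}(z).
\]

\medskip\noindent\emph{Concentration.} Let $u$ be either $\psi$ or $K_\epsilon$, so that $|u|\le CK_{2\epsilon}$, and let $Y_j=\epsilon^{-k/2}\overline u(x_j)$. By Lemma~\ref{lemOrbit} and~\eqref{eq:kappa},
\[
|Y_j|\le C\epsilon^{-k/2}\,\overline{K_{2\epsilon}}(x_j)\le C\epsilon^{-k/2}\,\overline{K_{8\epsilon}}(y)\le C\qquad\text{for all } j.
\]
The $Y_j$ with $j\ne i$ are independent. By~\eqref{eq:avg} and Lemma~\ref{lemGauss}, their mean is $a=\epsilon^{-k/2}\int u\,d\mu$, where $|a|\le C$, and
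\[
\E Y_j^2\le C\,\E|Y_j|\le C\epsilon^{-k/2}\int K_{2\epsilon}\,d\mu\le C\epsilon^{(d-k)/2}=Cm/N.
\]
Apply~\eqref{eq:bernstein} to the variables $Y_j-a$ with $j\ne i$. The remaining term satisfies $|Y_i-a|\le C\le Ct$. Thus $|T(u)-Na|\le C(\sqrt{mt}+t)$ with probability at least $1-2e^{-t}$. Here $Na=0$ for $u=\psi$, while $Na\ge cm$ for $u=K_\epsilon$, by Lemma~\ref{lemGauss}. Hence, with probability at least $1-4e^{-t}$,
\begin{equation}\label{eq:two}
|T(\psi)|\le C(\sqrt{mt}+t),\qquad T(K_\epsilon)\ge cm-C(\sqrt{mt}+t).
\end{equation}

\medskip\noindent\emph{Proof of part 2.} Assume~\eqref{eq:two}. If $m\ge C_0t$ with $C_0$ large enough, then $|T(\psi)|\le C\sqrt{mt}$ and $T(K_\epsilon)\ge cm/2$. If $m<C_0t$, then $|T(\psi)|\le Ct\le Ct^{3/2}/\sqrt m$, and the term $j=i$ alone gives $T(K_\epsilon)\ge\epsilon^{-k/2}\overline{K_\epsilon}(y)\ge\kappa^{-1}$. In both cases,
\[
|T(\psi)|/T(K_\epsilon)\le C\tau/\sqrt m .
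\]
Since $\sqrt{m\epsilon}=N^{1/2}\epsilon^{1/2+(d-k)/4}$, this proves~\eqref{eq:tail}, by~\eqref{eq:bias} and~\eqref{eq:centered}.

\medskip\noindent\emph{Proof of part 1.} Now $k=d_G$ almost surely. With this exponent, $\kappa(x_i)$ is a supremum of continuous functions of~$x_i$, so it is measurable, and it is almost surely finite. Choose $R$, depending only on $\man$, $G$ and~$\delta$, with $\Pr\{\kappa(x_i)>R\}\le\delta/2$. On the event $\kappa(x_i)\le R$, part~2 holds with constants that do not depend on~$x_i$. Taking $t=\log(8/\delta)$ gives~\eqref{eq:main}. \qed

\section{Proof of Corollary~\ref{cor}}\label{appCor}
Condition on~$x_i$, and let $\err(\varphi)$ be the error at the vertex $(i,I)$ for the test function~$\varphi$. It is linear in~$\varphi$. Since $\eta$ is left invariant and $\Delta_\man$ commutes with isometries, the error for $f$ at $(i,A)$ equals $\err(f\circ A)$. Taylor's theorem in~$\R^{2n}$ gives
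\[
f(Az)=\sum_{|\alpha|\le3}c_\alpha(A)(z-x_i)^\alpha+r_A(z),\qquad |c_\alpha(A)|\le C,\qquad |r_A|\le Cq\ \text{ on }\man,
\]
where $q(z)=\norm{z-x_i}^4$ and $C$ does not depend on $A$ or~$x_i$. Both $r_A$ and $q$ vanish at $x_i$ together with their Laplacians. By~\eqref{eq:def}, $-\err(r_A)$ and $-\err(q)$ are therefore the integrals of $r_A$ and $q$ against the same positive measure, and so $|\err(r_A)|\le C|\err(q)|$. Thus
\[
\sup_{A\in G}|\err(f\circ A)|\le C\sum_{|\alpha|\le3}\big|\err\big((z-x_i)^\alpha\big)\big|+C|\err(q)|.
\]
The right side involves a fixed number $\ell$ of polynomials, whose $C^4$ norms are bounded independently of~$x_i$. Apply part~2 of Theorem~\ref{thm} to each of them with $t=\log(8\ell/\delta)$, take a union bound, and remove the conditioning as in the proof of part~1. \qed

\section{Non-uniform sampling}\label{appDensity}
We prove Remark~\ref{rem}. Let the samples have law $p\,d\mu$. The invariance of $\mu$ under $G$ and of $\eta$ under inversion gives $\int\overline u\,p\,d\mu=\int u\,\overline p\,d\mu$. The function $\overline p$ is smooth and lies between two positive constants. Hence Appendix~\ref{appRate} applies with $\overline p\,d\mu$ in place of~$d\mu$, also in the definition of~$\lambda$, and with constants that depend on~$p$ as well. Lemma~\ref{lemGauss}, with $F=(f(y)-f)\overline p$ and with $F=\overline p$, then replaces~\eqref{eq:bias} by
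\[
\lambda=\Delta_\man f(y)-2\,\frac{\langle\nabla_\man f(y),\nabla_\man\overline p(y)\rangle}{\overline p(y)}+O(\epsilon),
\]
which is the claimed limit. \qed

\end{document}
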